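# Value-Oblivious Secretaries with Inexact Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the value-oblivious secretary problem with advice, the decision maker sees the relative ranks of $N$ randomly ordered candidates and receives a prediction of the best candidate's position. We ask what this prediction is worth if it may be off by up to a known number $w$ of positions. We show that it is worth exactly as much as the right to rehire, without advice, each time a contract of $2w$ steps expires. For a single choice, we find an optimal algorithm for every $N$ and $w$. In the limit $2w/N\to\rho>0$, the advice improves on $1/e$ if and only if $\rho<1-1/e$. As $\rho\to0$, the optimal failure probability is $\rho(\ln(1/\rho)+c+o(1))$, where $c\approx0.19$ comes from a function in sieve theory. We also determine the limiting consistency–robustness trade-off up to an additive $O(\rho\ln(1/\rho))$, with robustness measured against predictions fixed independently of the arrival order.

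## 1 INTRODUCTION

A learning-augmented algorithm is usually judged at two extremes: when its prediction is correct (consistency) and when it is arbitrary (robustness). A learned prediction is more often nearly correct. An algorithm that is optimal at the two extremes may gain nothing from such a prediction, a phenomenon known as brittleness [6]. One remedy is to require consistency up to a specified error tolerance [1].

We study this requirement for Value-Oblivious Secretaries with Advice (VoSA), the model of NourMohammadi, Cao, Sun, and Tan [12, 13] in which the advice is the position of the best candidate. Balkanski, Chatzitheodorou, Gkatzelis, and Yang [2] recently found the optimal trade-off for exact predictions. At robustness $\beta<1/e$, the consistency tends to $\beta+e^{W_0(-\beta)}>2/e$, where $W_0$ is the principal branch of the Lambert function. This guarantee does not cover a prediction that misses by one position. Other work treats signals with a known distribution [4], including signals that arrive no later than the best candidate [5], and queries about the current candidate, which act like extra choices [10].

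This work connects prediction error with rehiring, which [12, 13] treat as a separate variant of the problem. Our form of rehiring uses the fixed-length contracts of the temp secretary problem [7], with the objective of hiring the best candidate. We prove that advice with error at most $w$ is equivalent to rehiring with contracts of length $2w$, for any input distribution and any number of choices (Theorem 2.1). We then solve the single-choice problem exactly (Theorems 2.2 and 2.3).

Next we extend the trade-off of [2] to positive error, with an additive uncertainty that vanishes with the error (Theorem 2.4). The extension shows when consistency $2/e$ survives near robustness $1/e$: the robustness given up must be large compared with the relative error. Finally, we show that known value distributions or a second choice reduce the order of the loss (Theorem 2.6). The error bound $w$ is known to the algorithm throughout.

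## 2 ALGORITHMIC APPROACH

Let $T\in[N]$ be the position of the best candidate. A *record* is a candidate better than all earlier ones. Under a uniformly random order, the relative ranks are independent and position $i$ is a record with probability $1/i$. As in [12], $\mathrm{WNA}(x)$ rejects the first $x$ candidates and accepts the next record.

Fix an integer $w\ge0$ and put $d=2w$. A prediction $p\in[N]$ is *accurate* if $T$ lies in the window $I_p=[p-w,p+w]\cap[N]$. Every set of at most $d+1$ consecutive positions lies in some window.

For a given input, let $x_i^p$ be the probability, over the algorithm's coins, that it accepts position $i$ under prediction $p$. This number depends only on the observations up to time $i$. We define

$$\text{$w$-consistency}=\mathbb E\Big[\min_{p:\,|p-T|\le w}x_T^p\Big],\qquad \text{robustness}=\min_{p\in[N]}\mathbb E\big[x_T^p\big].$$

Thus an error within the tolerance may be chosen with knowledge of the whole input. For $w=0$, these are the definitions of [2]. Robustness is required only in Section 2.3.

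### 2.1 Advice and Rehiring

In the *rehiring problem with $k$ posts*, there is no advice. A candidate hired at time $i$ occupies a post through time $i+d$. Equivalently, any $d+1$ consecutive positions contain at most $k$ hires. A policy succeeds if it hires the best candidate.

**THEOREM 2.1.** *Let the observations and $T$ have any joint distribution, unaffected by the algorithm's decisions. The optimal $w$-consistency with $k$ choices equals the optimal success probability of the rehiring problem with $k$ posts and contract length $d=2w$.*

*Proof.* Given a rehiring policy, simulate it without looking at $p$, and accept those of its hires that fall in $I_p$. There are at most $k$ of them. Whenever the simulation hires $T$, this algorithm accepts $T$ under every accurate prediction.

Conversely, given an algorithm with advice, put $x_i=\min_{p:\,i\in I_p}x_i^p$. This can be computed at time $i$ without advice. A set $J$ of at most $d+1$ consecutive positions lies in some $I_p$, so

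$$\sum_{i\in J}x_i\le\sum_{i\in J}x_i^p\le k.$$

We round these numbers online by systematic sampling [11]. Let $X_i=x_1+\dots+x_i$, draw $U$ uniformly from $[0,1)$, and hire $i$ if $(X_{i-1},X_i]$ meets $U+\mathbb Z$. A half-open interval of length at most $k$ contains at most $k$ points of $U+\mathbb Z$, so the policy is feasible. On every input it hires $i$ with probability $x_i$. Its success probability is therefore $\mathbb E[x_T]$, which is the $w$-consistency. ∎

### 2.2 Deterministic Algorithm

We return to relative ranks and a single choice. Set $y_i=0$ for $i>N$, and for $i=N,\dots,1$ define

$$y_i=\max\Big\{0,\;1-\frac1i\sum_{j=i+1}^{i+d}y_j\Big\},\qquad V_N(d)=\frac1N\sum_{i=1}^Ny_i. \tag{1}$$

Let $\tau$ be the least $i$ with $y_i>0$.

---
**Algorithm 1** Contract Wait-and-Accept (C-WNA)

1. **Input:** prediction $p$; tolerance $w$.
2. Simulate hiring every record $i\ge\tau$ that arrives more than $d$ steps after the previous simulated hire, if there is one.
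3. Accept the simulated hire that falls in $I_p$, if there is one.
---

C-WNA may reject a record inside the predicted window because of an earlier record outside it. This ensures that all accurate predictions succeed on the same arrival orders.

**THEOREM 2.2.** *For every $N$ and $w$, C-WNA is $w$-consistent with value $V_N(d)$, and no randomized algorithm does better. Moreover, there is a fixed distribution of accurate predictions, depending on the input only through $T$, under which no algorithm succeeds with probability above $V_N(d)$.*

*Proof.* We adapt the linear programming method of Buchbinder, Jain, and Singh [3]. For a fixed $p$, let $q_i^p$ be the probability that an algorithm accepts $i$, given that $i$ is a record. By independence of the relative ranks, $q_i^p$ is also the probability of accepting $i$ given $T=i$. Whether $i$ is a record is independent of earlier decisions, so

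$$q_i^p+\sum_{j<i}\frac{q_j^p}{j}\le1. \tag{2}$$

Put $q_i=\min_{p:\,i\in I_p}q_i^p$. The $w$-consistency is at most $\frac1N\sum_iq_i$. Applying (2) to a window containing $[i-d,i]\cap[N]$ shows that $q$ is feasible for the following program, where indices outside $[N]$ are omitted:

$$\max_{q\ge0}\ \frac1N\sum_iq_i\qquad\text{s.t.}\qquad q_i+\sum_{j=i-d}^{i-1}\frac{q_j}{j}\le1\quad(i\in[N]). \tag{3}$$

*Upper bound.* Let $Y_j=\sum_{i=j+1}^{j+d}y_i$ and $m_j=y_j+Y_j/j$. By (1), $m_j\ge1$, with equality when $y_j>0$. Every feasible $q$ satisfies

$$\sum_jq_j\le\sum_jm_jq_j=\sum_iy_i\Big(q_i+\sum_{j=i-d}^{i-1}\frac{q_j}{j}\Big)\le\sum_iy_i. \tag{4}$$

*Attainment.* We have $Y_{i+1}-Y_i=y_{i+d+1}-y_{i+1}\le1$, so $i-Y_i$ is nondecreasing. Since $y_i>0$ exactly when $i>Y_i$, it follows that $y_i>0$ exactly for $\tau\le i\le N$.

Let $h_i$ be the probability that the simulation hires $i$, given that $i$ is a record. Then $h_i=0$ for $i<\tau$. The previous $d$ positions contain at most one hire, so for $i\ge\tau$,

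$$h_i=1-\sum_{j=i-d}^{i-1}\frac{h_j}{j}.$$

Both inequalities in (4) are therefore tight for $q=h$. The simulation hires $T$ with probability $V_N(d)$, and C-WNA then accepts $T$ under every accurate prediction.

*A worst distribution.* Given $T=j$, choose $i=j$ with probability $y_j/m_j$, and each $i\in(j,j+d]$ with probability $y_i/(jm_j)$. Report $p(i)=\max\{1,i-w\}$, which is accurate. By $m_j\ge1$ and (2), any algorithm succeeds with probability at most

$$\frac1N\sum_iy_i\Big(q_i^{p(i)}+\sum_{j=i-d}^{i-1}\frac{q_j^{p(i)}}{j}\Big)\le V_N(d).\qquad∎$$

To describe the limit, define

$$\operatorname{Ein}(z)=\int_0^z\frac{1-e^{-v}}{v}\,dv,\qquad P(x)=\int_0^\infty e^{-xz-\operatorname{Ein}(z)}\,dz.$$

The function $P$ is one of the adjoint functions of the linear sieve [9]. We derive the properties that we need below.

**THEOREM 2.3.** *If $N\to\infty$ and $d/N\to\rho>0$, then $V_N(d)$ converges to a limit $V(\rho)$ with the following properties.*

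1. *$V(\rho)>1/e$ for $\rho<1-1/e$, and $V(\rho)=1/e$ otherwise.*
2. *As $\rho\to0$, we have $V(\rho)=1-\rho\big(\ln(1/\rho)+c+o(1)\big)$, where*
$$c=\lim_{L\to\infty}\Big(\int_0^L\min\{1,P(x)\}\,dx-\ln L\Big).$$

Numerically, $c\approx0.19$. By part 1, the advice becomes worthless once its error can reach about $31.6\%$ of the sequence.

*Proof.* Set $y(t)=0$ for $t>1$ and consider

$$y(t)=\max\Big\{0,\;1-\frac1t\int_t^{t+\rho}y\Big\},\qquad0<t\le1. \tag{5}$$

On each interval $[\varepsilon,1]$, this is a backward Volterra equation with a Lipschitz nonlinearity. Picard iteration gives a unique solution, which is Lipschitz there.

For $i\ge\varepsilon N$, the errors $e_i=|y_i-y(i/N)|$ satisfy $e_i\le o(1)+\frac1{\varepsilon N}\sum_{j>i}e_j$, uniformly in $i$. The discrete Gronwall inequality gives $e_i\le o(1)e^{1/\varepsilon}$. All values lie in $[0,1]$, so $V_N(d)\to V(\rho)=\int_0^1y$.

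*Part 1.* Suppose $\rho\ge1-1/e$. We check that $y(t)=\max\{0,1+\ln t\}$ solves (5). For $t\ge1/e$, the integral in (5) is $-t\ln t$, as required. For $t<1/e$, it is at least $1/e-\max\{0,1-\rho-t\}\ge t$. Hence $V(\rho)=1/e$.

Suppose $\rho<1-1/e$. Hire the first record after $N/e$, and then the first record after that contract expires. By Theorem 2.1,

$$V(\rho)\ge\frac1e+\int_{1/e}^{1-\rho}\frac{s+\rho}{es^2}\ln\frac1{s+\rho}\,ds>\frac1e.$$

*Part 2.* Let $L=1/\rho$ and $g(x)=1-y(\rho x)$. Then $1-V(\rho)=\rho\int_0^Lg$, and for $0<x\le L$,

$$g(x)=\min\Big\{1,\;\frac1x\Big(1-\int_x^{x+1}g\Big)\Big\}. \tag{6}$$

Integrating the $z$-derivative of $e^{-xz-\operatorname{Ein}(z)}$ over $(0,\infty)$ gives

$$xP(x)+\int_x^{x+1}P=1.$$

Thus $P(x)=1/x+O(1/x^2)$ as $x\to\infty$, and $c$ exists. Also $P$ is continuous and strictly decreasing. Since $\operatorname{Ein}(z)\le1+\ln z$ for $z\ge1$, we have $P(0+)=\infty$. Let $a$ satisfy $P(a)=1$.

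The function $\bar P=\min\{1,P\}$ solves (6) for all $x>0$. For $x\ge a$, this is the identity above. For $x<a$, it holds because $x+\int_x^{x+1}\bar P$ is nondecreasing and equals $1$ at $a$.

Consequently $\Delta=|g-\bar P|$ satisfies $\Delta\le1$ everywhere, and

$$\Delta(x)\le\frac1x\int_x^{x+1}\Delta\qquad(0<x\le L).$$

Let $M(x)=\sup_{[2,x]}\Delta$. Then $M(x)\le M(x+1)/2$ for $2\le x\le L$, so $M(x)\le2^{x-L}$ for all $x\ge2$. This gives $\Delta(x)\le2^{x+1-L}/x$ on $[2,L]$, and hence $\int_2^L\Delta=O(1/L)$.

On $[\varepsilon,2]$, Gronwall's inequality gives $\Delta\le\varepsilon^{-1}e^{2/\varepsilon}M(3)$, which tends to $0$ as $L\to\infty$. The interval $(0,\varepsilon)$ contributes at most $\varepsilon$. Therefore $\int_0^L\Delta\to0$, and $\int_0^Lg=\ln L+c+o(1)$. ∎

### 2.3 Randomized Algorithm

C-WNA relies on the error bound being true. We now also require robustness $\beta\in[0,1/e]$. Let $N\to\infty$ with $d/N\to\rho\in(0,1)$. Write $C(\rho,\beta)$ for the supremum of the limit superior of $w$-consistency, over sequences of algorithms with robustness at least $\beta-o(1)$.

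**Core Idea.** Accepting records in an early window costs robustness in proportion to the window's width. We therefore use such a window only with the probability that the robustness budget allows. Put

$$b=e^{W_0(-\beta)},\qquad\kappa=\frac{1/e-\beta}{\rho},\qquad\varphi(s)=\max\Big\{0,\frac1{es}-1\Big\}.$$

Here $b\in[1/e,1]$ solves $b\ln(1/b)=\beta$. Define the nondecreasing function $z$ by $z(0)=0$, by $z(s)=\min\{1,\kappa/\varphi(s)\}$ for $0<s<1/e$, and by $z(s)=1$ for $s\ge1/e$.

---
**Algorithm 2** Tolerant Wait-and-Accept (T-WNA)

1. **Input:** prediction $p$; tolerance $w$; robustness target $\beta$.
2. Set $u=\max\{0,p-w-1\}/N$ and $\theta=\min\{\max\{u,1/e\},b\}$.
3. Mark every position after $\theta N$.
4. If $u<1/e$, then with probability $z(u)$ also mark all of $I_p$.
5. Accept the first marked record.
---

**THEOREM 2.4.** *For $\rho\in(0,1)$ and $\beta\in[0,1/e]$, let*

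$$G=\beta+b-\frac1e+\frac\kappa e\ln\Big(1+\frac1\kappa\Big),$$

*where the last term is $0$ if $\kappa=0$. Then*

$$G-\rho-\rho\ln(1/\rho)\le C(\rho,\beta)\le G+\rho,$$

*and T-WNA achieves the lower bound. In addition:*

1. *$C(\rho,1/e)=1/e$ for every $\rho\in(0,1)$.*
2. *For fixed $\beta<1/e$, we have $C(\rho,\beta)=\beta+b-\rho\ln(1/\rho)+O_\beta(\rho)$ as $\rho\to0$.*

Letting $\rho\to0$ in part 2 recovers the value in [2]. If instead $\rho\to0$ and $\beta\to1/e$ with $\kappa$ fixed, the theorem gives

$$C(\rho,\beta)\longrightarrow\frac{1+\kappa\ln(1+1/\kappa)}{e}.$$

This limit increases from $1/e$ to $2/e$ as $\kappa$ goes from $0$ to $\infty$.

The upper bound uses two consequences of robustness.

**LEMMA 2.5.** *An algorithm with robustness at least $\beta-o(1)$ satisfies, uniformly in $p$ and in $m\ge N/e$,*

$$\text{(a)}\ \ \frac1N\sum_iq_i^p\,\varphi(i/N)\le\frac1e-\beta+o(1),\qquad\text{(b)}\ \ q_m^p\le\frac{bN}{m}+o(1).$$

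*Proof.* Fix $p$ and put $t=m/N$. Let $f\ge0$ be one of the functions chosen below, and let $\mu\ge0$. Multiply constraint $i$ of (2) by $f(i/N)/N$ and sum over $i$. Then add $\mu$ times constraint $m$. This gives

$$\frac1N\sum_jq_j^pB(j/N)+\mu q_m^p\le\int_0^1f+\mu+O(1/N), \tag{7}$$

where

$$B(s)=f(s)+\frac1s\Big(\int_s^1f+\mu\mathbf 1_{s<t}\Big).$$

The Riemann-sum errors total $O(1/N)$ because our functions $f$ have uniformly bounded variation and $\sum_jq_j^p/j\le1$. Robustness says that $\frac1N\sum_jq_j^p\ge\beta-o(1)$.

For (a), take $f(s)=\max\{0,1+\ln s\}$ and $\mu=0$. Then $B=1+\varphi$ and $\int_0^1f=1/e$.

For (b), we may assume $t>b$. First let $\beta<1/e$, so that $b>1/e$. Take $\mu=t(1+\ln b)$ and

$$f(s)=\begin{cases}0,&s<b,\\ \ln(s/b),&b\le s<t,\\ 1+\ln s,&s\ge t.\end{cases}$$

Direct integration gives $\int_0^1f+\mu=b$ and $B(s)=\max\{1,b/s\}$. Hence (7) yields

$$t(1+\ln b)\,q_m^p\le b-\beta+o(1)=b(1+\ln b)+o(1),$$

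which is (b). For $\beta=1/e$, apply this with $\beta'<1/e$ and let $\beta'\uparrow1/e$. ∎

*Proof of Theorem 2.4.* Let $F(s)=z(s)\min\{1,b/s\}$. Integration gives

$$\int_0^{1/e}F=\frac\kappa e\ln\Big(1+\frac1\kappa\Big),\qquad\int_{1/e}^1F=b-\frac1e+\beta,$$

so $\int_0^1F=G$.

*Robustness of T-WNA.* The following probabilities hold up to $o(1)$, uniformly in $p$. If $u\ge1/e$, the algorithm is $\mathrm{WNA}(\lfloor\theta N\rfloor)$ with $\theta\in[1/e,b]$. It succeeds with probability $\theta\ln(1/\theta)\ge\beta$.

If $u<1/e$ and the window is not marked in step 4, it succeeds with probability $1/e$. If the window is marked, put $u'=\min\{u+\rho,1/e\}$. The success probability is then

$$u\ln\frac{u'}u+\frac{u}{eu'}=\frac1e-\int_u^{u'}\frac us\,\varphi(s)\,ds\ge\frac1e-\rho\varphi(u).$$

The expected loss from $1/e$ is at most $z(u)\rho\varphi(u)\le\rho\kappa=1/e-\beta$.

*Consistency of T-WNA.* Condition on $T=i>d+1$ and put $v=(i-d-1)/N$. Every accurate prediction has $v\le u<i/N$. It therefore marks $T$ with probability at least $z(v)$, and it marks none of the first $\lfloor\min\{v,b\}N\rfloor$ positions.

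Suppose that the best of the first $i-1$ candidates is in one of those positions. Then, for every accurate prediction, no marked record precedes $T$. This event has probability $\lfloor\min\{v,b\}N\rfloor/(i-1)$. The limiting $w$-consistency is thus at least

$$\int_0^{1-\rho}F(v)\frac{v}{v+\rho}\,dv\ge\int_0^{1-\rho}\Big(F(v)-\frac\rho{v+\rho}\Big)dv\ge G-\rho-\rho\ln\frac1\rho.$$

*Upper bound.* We bound $\frac1N\sum_iq_i$, with $q_i$ as in (3). By Lemma 2.5(b), the positions $i\ge N/e$ contribute at most $b-1/e+\beta+o(1)$.

Split the earlier positions into consecutive blocks of $d+1$ positions. Each block lies in one window. Let $n\ge0$ be the largest integer with $n\rho<1/e$. Since $\varphi$ is nonincreasing, Lemma 2.5(a) shows that block $l\le n$ contributes at most

$$\min\Big\{\rho,\frac{1/e-\beta}{\varphi(l\rho)}\Big\}+o(1)=\rho z(l\rho)+o(1).$$

The remaining early positions contribute at most $1/e-n\rho+o(1)$. As $z$ is nondecreasing and equals $1$ from $1/e$ on,

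$$\sum_{l=1}^n\rho z(l\rho)+\frac1e-n\rho\le\int_0^{(n+1)\rho}z+\frac1e-n\rho=\int_0^{1/e}z+\rho.$$

This proves $C(\rho,\beta)\le G+\rho$.

*Part 1.* If $\beta=1/e$, apply Lemma 2.5(a) to each of the boundedly many blocks. It shows that the positions below $(1/e-\varepsilon)N$ contribute $o(1)$, for each $\varepsilon>0$. The positions from $N/e$ on contribute at most $1/e+o(1)$. The classical rule attains $1/e$.

*Part 2.* The inequality $\kappa\ln(1+1/\kappa)\ge1-1/(2\kappa)$ gives $G\ge\beta+b-O_\beta(\rho)$, which proves the lower bound. For the upper bound, the first $\lfloor N/e\rfloor$ numbers $q_i$ are feasible for (3) with that horizon. By (4) and Theorem 2.3, their limiting contribution is at most

$$\frac{V(e\rho)}{e}=\frac1e-\rho\ln\frac1\rho+O(\rho).$$

Adding the contribution of the later positions completes the proof. ∎

### 2.4 Other Variants

Theorem 2.1 applies beyond relative ranks and a single choice. We use it to show how the logarithm in Theorem 2.3 depends on these two restrictions. Here the *loss* is one minus the optimal $w$-consistency, and $\gamma$ is Euler's constant.

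**THEOREM 2.6.** *Let $N\to\infty$ with $d/N\to\rho\in(0,1)$.*

1. *Suppose that the algorithm has one choice and observes i.i.d. values from a known continuous distribution. Then the limit inferior and limit superior of the loss are both $\rho\big(\ln\ln(1/\rho)+\gamma+o(1)\big)$ as $\rho\to0$.*
2. *With relative ranks and two choices, both limits lie between $0.4\rho$ and $2.5\rho$.*

*Proof.* By Theorem 2.1, we may work with rehiring policies.

*Part 1.* We may assume that the values are uniform on $[0,1]$. Call $N(1-\text{value})$ the *depth* of a candidate. For fixed $D>0$, let $E_D$ be the event that the last record before $T$ exists, lies within $d$ steps of $T$, and has depth at most $D$.

Consider the policy that hires every record of depth at most $D$ whenever the post is free. It fails only if $E_D$ occurs or every depth exceeds $D$. The loss is therefore at most $\Pr[E_D]+e^{-D}$.

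Now take any policy, with failure probability $f$. On $E_D$ it cannot hire both of the last two records. Given the history up to a record of depth at most $D$, that record is the best candidate with probability at least $(1-D/N)^N$. It is beaten within $d$ steps with probability at most $dD/N$.

By the first bound, the expected number of rejected records of depth at most $D$ is at most $f(1-D/N)^{-N}$. By the second,

$$\Pr[E_D]\le f+\frac{dD}{N}\,f\,(1-D/N)^{-N}=f\big(1+\rho De^D+o(1)\big). \tag{8}$$

To compute $\Pr[E_D]$, let $T=tN$, let the best candidate have depth $x$, and let the previous record have depth $x+v$. All other candidates before $T$ must have depth above $x+v$, and all those after $T$ must have depth above $x$. This has limiting probability $e^{-x-vt}$. Hence

$$\lim_N\Pr[E_D]=\int_0^1\min\{\rho,t\}\int_0^D\!\!\int_0^{D-x}e^{-x-vt}\,dv\,dx\,dt=\rho\int_0^De^{-x}\operatorname{Ein}(D-x)\,dx+O(\rho^2D).$$

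As $D\to\infty$, we have $\operatorname{Ein}(D)=\ln D+\gamma+o(1)$. Also $0\le\operatorname{Ein}(D)-\operatorname{Ein}(D-x)\le2x/D$ for $x\le D/2$. The last integral is therefore $\ln D+\gamma+o(1)$.

Put $\ell=\ln(1/\rho)$. For the upper bound on the loss, take $D=\ell+\ln\ell$, so that $e^{-D}=\rho/\ell$. For the lower bound, take $D=\ell-2\ln\ell$ in (8), so that $\rho De^D\le1/\ell$. Both choices give $\rho(\ln\ell+\gamma+o(1))$.

*Part 2.* Hire every record whenever one of the two posts is free. Given $T=i>2d$, failure requires two records among the previous $d$ positions. This has probability at most $d^2/(2(i-d)^2)$. Summing over $i$ bounds the loss by $(2d+d/2)/N$.

Conversely, given $T\le d+1$, the policy faces an ordinary two-choice secretary problem on the first $d+1$ candidates. The optimal success probability of that problem tends to $e^{-1}+e^{-3/2}<0.6$ [8]. Since $\Pr[T\le d+1]\to\rho$, the limiting loss is at least $0.4\rho$. ∎

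For fixed $\rho$ and general $\beta$ strictly between $0$ and $1/e$, Theorem 2.4 leaves an additive gap of at most $2\rho+\rho\ln(1/\rho)$. We leave open the exact trade-off in that range, and the case of an unknown tolerance.

## REFERENCES

[1] Spyros Angelopoulos and Shahin Kamali. 2023. Rényi-Ulam Games and Online Computation with Imperfect Advice. arXiv:2301.01631.

[2] Eric Balkanski, Jason Chatzitheodorou, Vasilis Gkatzelis, and David Yang. 2026. A Unifying LP Framework for Secretaries with Predictions. arXiv:2612.13514.

[3] Niv Buchbinder, Kamal Jain, and Mohit Singh. 2014. Secretary Problems via Linear Programming. *Mathematics of Operations Research* 39, 1, 190–206.

[4] Paul Dütting, Silvio Lattanzi, Renato Paes Leme, and Sergei Vassilvitskii. 2021. Secretaries with Advice. In *EC '21*, 409–429.

[5] Franziska Eberle and Alexander Lindermayr. 2026. The Secretary Problem with a Stochastic Precursor. arXiv:2605.22653.

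[6] Alex Elenter, Spyros Angelopoulos, Christoph Dürr, and Yanni Lefki. 2024. Overcoming Brittleness in Pareto-Optimal Learning-Augmented Algorithms. In *NeurIPS*.

[7] Amos Fiat, Ilia Gorelik, Haim Kaplan, and Slava Novgorodov. 2015. The Temp Secretary Problem. In *ESA*.

[8] John P. Gilbert and Frederick Mosteller. 1966. Recognizing the Maximum of a Sequence. *Journal of the American Statistical Association* 61, 35–73.

[9] Henryk Iwaniec. 1980. Rosser's Sieve. *Acta Arithmetica* 36, 171–202.

[10] Xujun Liu, Olgica Milenkovic, and George V. Moustakides. 2023. Query-Based Selection of Optimal Candidates under the Mallows Model. *Theoretical Computer Science*.

[11] William G. Madow. 1949. On the Theory of Systematic Sampling, II. *Annals of Mathematical Statistics* 20, 333–354.

[12] Hasti NourMohammadi, Ying Cao, Bo Sun, and Xiaoqi Tan. 2025. Value-Oblivious Secretaries with Advice. Extended abstract.

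[13] Hasti Nourmohammadi, Ying Cao, Bo Sun, and Xiaoqi Tan. 2026. Ordinal Secretaries with Advice. In *AAAI*. https://doi.org/10.1609/aaai.v40i43.41040
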